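# The Price of Averaging: Energy Limits for Estimating Noisy Gaussian Fields in Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sensor network that estimates a field from noisy readings spends energy on waking sensors, on averaging their readings, and on carrying the result to a fusion center. This paper determines, up to polylogarithmic factors, the least energy that suffices for one snapshot of a Gaussian field. The network is arbitrary, and protocols may be nonlinear, interactive, and adaptive in their choice of sensors. We assume that the covariance lies in a known compact convex family, possibly a single matrix, and that the protocol must tolerate a modeling error whose variance is a fixed fraction of the target error. Then, allowing a factor $1+\epsilon$ in the error, the least energy is given by an explicit convex program in the Frobenius and nuclear norms of the blocks of a linear smoother. It is attained without feedback. For stationary fields on a grid, with periodic boundary conditions and a distant fusion center, the assumption on modeling error can be dropped. Allowing a constant factor in the error, the energy is then given by box-counting sums over the spectrum. For example, two fields with the same covariance eigenvalues can require about $n^{3/4}$ and $n^{7/8}$ bit-hops, respectively, on the same $n$ sensors.

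## 1 Energy and Accuracy

Sensors run on batteries, so an estimate of a field should be judged by its energy cost as well as its accuracy. Willett, Martin, and Nowak [1] measured this cost by counting bits and hops. They proposed *backcasting*, in which the fusion center uses a coarse estimate to decide which further sensors to wake. For piecewise smooth fields on a grid of $n$ sensors, they derived a mean squared error (MSE) of about $n^{-1/2}$ using about $n^{3/4}$ bit-hops, compared with $n$ for the one-way method of [2]. These are the costs of particular schemes, and they raise two general questions. What is the least energy that buys a given accuracy? And when does reaching it require feedback?

Noise is what makes these questions difficult. Suppose that a field has $m$ degrees of freedom and that each reading has noise variance $\sigma^2$. An MSE of $D$ takes about $N=\sigma^2m/D$ readings, although only about $m$ numbers need to reach the fusion center. If the field is smooth, neighboring readings can be averaged at once, at about one hop each. If the field repeats a pattern of $m$ unrelated values, readings of the same value lie $\sqrt m$ hops apart, and averaging appears to be far more expensive. The two fields can have the same rate-distortion function, so counting the bits in the final answer does not distinguish them. One must also rule out the possibility that coding or interaction avoids the extra expense.

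This paper answers both questions, up to polylogarithmic factors, for Gaussian fields on arbitrary networks. We allow the covariance to be unknown within a convex family, and we require tolerance of a small modeling error. The energy is then the sum of a delivery cost and an averaging cost, both explicit. Any interactive protocol can be replaced by a one-way linear protocol with nearly the same error and a comparable load on every link. For stationary fields on a grid with a distant fusion center, we remove the requirement on modeling error and evaluate the energy from the spectrum. Convexity cannot be dropped, and the piecewise smooth class of [1] is not covered.

## 2 Wireless Sensing of Gaussian Fields

The network is a connected graph on $n$ sensors and a fusion center $o$. Sending one bit over link $e$, in either direction, costs $c_e\ge1$. Links are noiseless. Let $d(u,v)$ be the cost of a cheapest path, let $d_i=d(i,o)$, and let $d_{\max}$ be the diameter. At a cost $a_i\ge0$, sensor $i$ can be activated, and it then obtains its single reading
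$$x_i=f_i+\sigma z_i .$$
Here $f\in\mathbb R^n$ is the field, $\sigma>0$, and $z$ is an independent standard Gaussian vector. A node can relay bits without activating its sensor.

A protocol runs for $T$ time slots. In each slot, each node may activate its sensor, and it puts $0$, $1$, or silence on each of its links. Its actions may be any functions of what it has read and received and of a shared random seed. Silence, computation, and the seed are free. At the end, $o$ outputs $\hat f$. The energy is the total cost of all bits and activations. With unit link costs and $a_i=0$, this is the bit-hop count of [1].

Let $D$ be the target MSE, and write $\Delta=nD$ for the corresponding total squared error. Let $\mathcal K$ be a nonempty compact convex set of covariance matrices. Examples are a single covariance, or all covariances under which the expected squared Sobolev norm of the field is at most one. To allow for modeling error, define
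$$\mathcal K_\delta=\{K+R:\ K\in\mathcal K,\ R\succeq0,\ \operatorname{tr}R\le\delta\Delta\}.$$
Thus the field may contain an unmodeled Gaussian component whose variance is a fraction $\delta$ of the error we are prepared to accept. A protocol *achieves $(D,\mathcal E)$* on a family if, whenever $f\sim\mathcal N(0,\Sigma)$ with $\Sigma$ in the family, $\mathbb E\|\hat f-f\|^2\le\Delta$ and the expected energy is at most $\mathcal E$.

Throughout, $C$ denotes an absolute constant that may change from line to line, and $0<\epsilon\le1$. "Polylogarithmic" means polynomial in
$$\Lambda=\log_2\big(n+T+s+\max_e c_e+\max_i a_i+1/\epsilon\big),\qquad s=\max_{\Sigma\in\mathcal K_\delta}\operatorname{tr}\Sigma/\sigma^2 .$$

Several parts of this problem have been studied. Joint routing and compression is treated in [3–5], where the aim is to reproduce the sensor data, so the cost of averaging out noise does not arise. That cost is understood when sensors that observe a common signal report directly to a center, through the Gaussian CEO problem [6] and the interactive lower bounds for mean estimation in [7, 8]. Yang, Grover, and Kar [9] obtained bounds that match at high resolution for a weighted sum of independent sources on a tree. Closest in setting are the distributed Karhunen–Loève transform [10] and the linear transform networks of Goela and Gastpar [11]. These allow general covariances, but they optimize linear codes by locally convergent methods, and [11] compares the results with cut-set bounds. Finally, it is classical that adaptive choice of exact linear measurements gives essentially no gain under a known Gaussian prior [12]. That argument does not apply to nonlinear messages. We know of no earlier matching bounds for general Gaussian fields on general networks.

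## 3 Hierarchical Linear Estimation

Our protocol uses the clusterhead architecture of [1, 2], extended to arbitrary networks. A *hierarchy* is a sequence of nested partitions $\mathcal P_0,\dots,\mathcal P_L$ of the nodes, with $2^L\le2d_{\max}$. The partition $\mathcal P_0$ consists of singletons, $\mathcal P_L$ has one cell, and cells of $\mathcal P_\ell$ have diameter at most $2^\ell$. The cells are called clusters, and a set that occurs at several levels is counted once for each. A cluster $S$ at level $\ell$ has weight
$$w_S=\begin{cases}0,& o\in S,\\ 1+a_i,& S=\{i\},\ \ell=0,\\ 2^\ell,&\text{otherwise.}\end{cases}$$

Bartal [13] showed that, for every $r>0$, a metric space on $n+1$ points has a random partition into cells of diameter at most $r$ that separates any $u,v$ with probability at most $C\log(n+1)\,d(u,v)/r$. Take such a partition at each scale $2^\ell$, and refine it by all those at larger scales. This gives a *random hierarchy*, depending only on the network, with
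$$\Pr[\mathcal P_\ell\text{ separates }u,v]\le C\Lambda\, d(u,v)/2^\ell. \tag{1}$$

For an $n\times n$ matrix $G$, the smoother $Gx$ has squared error
$$\rho(G,\Sigma)=\operatorname{tr}\big((I-G)\Sigma(I-G)^\top\big)+\sigma^2\|G\|_F^2 .$$
Let $\rho(G)$ be the maximum of this quantity over $\mathcal K_\delta$. Let $G_S$ be $G$ with the columns outside $S$ set to zero. To compute $Gx$ exactly, it suffices for each clusterhead to pass $\operatorname{rank}G_S$ numbers to its parent. The energy per bit of precision is then of order
$$\operatorname{cost}(G)=\sum_S w_S\operatorname{rank}G_S .$$

Exact computation is wasteful, since it wakes every sensor on which $G$ depends. The correct measure replaces the ranks by norms. With $\|\cdot\|_*$ denoting the sum of the singular values, define
$$\|G\|_{\mathcal H}=\sum_S\sqrt{w_S}\,\|G_S\|_*,\qquad \Phi(G)=\sum_S w_S\|G_S\|_F^2+\frac{\sigma^2}{\Delta}\|G\|_{\mathcal H}^2. \tag{2}$$
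The first term of $\Phi$ is the *delivery cost*. It charges each degree of freedom of the estimate for its journey to the fusion center. The second is the *averaging cost*. For example, if $G$ takes the grand mean and $a_i=0$, level zero alone contributes $\sigma^2/D$ to it, which is the number of readings needed. Both $\Phi$ and $\rho$ are convex in $G$.

## 4 The Energy Law

Call a protocol *one-way* if the seed alone fixes a hierarchy, the sensors to be activated, and the schedule of messages, and if each message consists of quantized linear combinations sent from a clusterhead to its parent. Our protocol has this form. Its stages are as follows.

**Design:** Draw a random hierarchy and solve the convex program
$$\Phi^*=\min\{\Phi(G):\ \rho(G)\le(1+\epsilon)\Delta\}. \tag{3}$$

**Sketching:** Draw $O(\Lambda)$ independent random matrices $\hat G$, each with mean $G$, small variance, and small expected $\operatorname{cost}(\hat G)$. The network computes $\hat Gx$ for each of them.

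**Preview:** The fusion center uses all but one of the sketches to form an estimate $u$ with squared error $O(\Delta)$.

**Refinement:** It uses the last sketch to output $Gu+\hat G(x-u)$. By linearity it can subtract $\hat Gu$ itself, so nothing has to be backcast.

The following theorem shows that no protocol does substantially better.

**Theorem 1.** *Let the network be arbitrary, let $\mathcal K$ be compact and convex, and let $0<\delta\le1$.*

*(a) If some protocol achieves $(D,\mathcal E)$ on $\mathcal K_\delta$ with $\mathcal E\ge1$, then there is a matrix $G$ with $\rho(G)\le(1+\epsilon)\Delta$ such that, over the random hierarchy,*
$$\mathbb E\,\Phi(G)\le C\Lambda^5\,\mathcal E/(\epsilon\delta).$$

*(b) For every hierarchy and every $G$ with $\rho(G)\le2\Delta$, there is a one-way protocol with squared error at most $\rho(G)+\epsilon\Delta$ on $\mathcal K_\delta$ and expected energy at most $C\Lambda^7\Phi(G)/\epsilon$. Its duration is polynomial in $n$ and $\Lambda$. This part also holds for $\delta=0$.*

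*In particular, if any protocol achieves $(D,\mathcal E)$ on $\mathcal K_\delta$ with $\mathcal E\ge1$, then a one-way protocol achieves $\big((1+2\epsilon)D,\ C\Lambda^{12}\mathcal E/(\epsilon^2\delta)\big)$.*

Part (a) is proved in Appendix A, and part (b) in Appendices B and C.

The theorem reduces the joint design of sampling, compression, and routing to the program (3). By Markov's inequality, one draw of the hierarchy is adequate with probability at least $1/2$. The lifetime of a network depends on its busiest nodes rather than on total energy, as noted in [1]. Since Theorem 1 holds for all costs, it controls these too.

**Corollary.** *Under the assumptions of Theorem 1, suppose that a protocol has MSE at most $D$ on $\mathcal K_\delta$. Suppose also that, throughout this family, it sends at most $b_e$ bits in expectation over each link $e$ and activates each sensor $i$ with probability at most $b_i$. Then a one-way protocol has MSE at most $(1+2\epsilon)D$, with each of these loads $b_j$ replaced by $C\Lambda^{12}(b_j+n^{-2})/(\epsilon^2\delta)$.*

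The proof is in Appendix E.

## 5 Stationary Fields

Consider a $\sqrt n\times\sqrt n$ grid, where $\sqrt n\ge2$ is a power of two, with unit link and activation costs. The fusion center lies one field-width away, joined to a corner by a link of cost $\sqrt n$. Use the quadtree hierarchy: level $\ell\ge1$ consists of $\{o\}$ and the dyadic squares of side $2^{\ell-1}$, and a last level joins $o$ to the grid. Let the covariance $K$ be invariant under cyclic shifts, with eigenvalues $\lambda(\omega)$ indexed by frequency. We now take $\mathcal K=\{K\}$ and $\delta=0$.

For each power of two $r\le\sqrt n$, divide the frequency torus into $r^2$ equal square boxes $B$, centered at the multiples of $\sqrt n/r$. For a set of frequencies $\Omega=-\Omega$, define
$$D(\Omega)=\frac1n\Big(\sigma^2|\Omega|+\sum_{\omega\notin\Omega}\lambda(\omega)\Big),\qquad \Psi(\Omega)=|\Omega|\sqrt n+\frac{\sigma^2}{D}\max_r\frac1r\Big(\sum_B\sqrt{|\Omega\cap B|}\Big)^2 .$$

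**Theorem 2.** *In this setting, suppose that some protocol achieves $(D,\mathcal E)$ for the single covariance $K$, with $\mathcal E\ge1$.*

*(a) Some $G$ has $\rho(G)\le(1+\epsilon)\Delta$ and $\Phi(G)\le C\Lambda^3\mathcal E/\epsilon$. Hence a one-way protocol achieves $\big((1+2\epsilon)D,\ C\Lambda^{10}\mathcal E/\epsilon^2\big)$.*

*(b) Some $\Omega$ has $D(\Omega)\le8D$ and $\Psi(\Omega)\le C\Lambda^3\mathcal E$.*

*Conversely, whenever $D(\Omega)\le D$, a one-way protocol achieves $\big(2D,\ C\Lambda^{13}\Psi(\Omega)\big)$.*

This result is proved in Appendix D.

To illustrate, suppose that $\lambda$ equals $\lambda_0$ on a set $\Omega_0$ of $m$ frequencies and vanishes elsewhere. Let $2\sigma^2m/n\le D\le m\lambda_0/(16n)$, and put $N=\sigma^2m/D$. Any $\Omega$ with $D(\Omega)\le8D$ contains half of $\Omega_0$, which gives the lower bounds in Table 1. The upper bounds follow by taking $\Omega=\Omega_0$ with target $D/2$, because the squared sum in $\Psi$ is at most $m$ times the number of boxes that meet $\Omega_0$.

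| Spectrum $\Omega_0$ | Boxes met at scale $r$ | Least energy |
|---|---|---|
| Within a disc of area $O(m)$ (low-pass field) | $O(1+r^2m/n)$ | $m\sqrt n+N$ |
| Within $O(1)$ of a circle (waves of one wavelength) | $O(r)$ | $m\sqrt n+N$ |
| Lattice (field of dyadic period $\sqrt m$) | at most $\min(r^2,m)$ | $m\sqrt n+N\sqrt m$ |

Table 1: Least energy for MSE $D$, up to polylogarithmic factors, among all protocols of polynomial duration.

Averaging therefore costs little more than taking the readings when the spectrum has box-counting dimension at most one. With $m$ of order $n^{1/4}$ and $D=\sigma^2n^{-1/2}$, the first row gives $n^{3/4}$ and the last gives $n^{7/8}$, although the eigenvalues are the same.

## 6 Conclusions

For a convex family of Gaussian fields with a small modeling error, the least energy on any network is given, up to polylogarithmic factors and a factor $1+\epsilon$ in the error, by the program (3). The lower bound extracts a linear smoother from an arbitrary protocol. The upper bound computes that smoother by sketching, without feedback.

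Two limitations should be stressed. First, backcasting can save a polynomial factor when the family of covariances is not convex. Second, the formula (2) can overestimate the energy for a nonstationary field when $\delta=0$. Appendix E gives an example of each. We do not know whether feedback can save more than a polylogarithmic factor for an arbitrary, exactly known covariance. We have also not optimized the logarithmic factors or considered coding across many snapshots.

## A Lower Bound

Fix a protocol, and let $U$ be its seed. Let $\Sigma$ be a covariance for which it achieves $(D,\mathcal E)$, with $\mathcal E\ge1$. Its *regression matrix* is
$$G=G(\Sigma)=\mathbb E[\hat fx^\top](\Sigma+\sigma^2I)^{-1}.$$
If $(\xi,x)$ is centered, jointly Gaussian, and independent of $U$, and if $\hat f$ is a function of $(x,U)$, then $\mathbb E[\xi\mid x,U]$ is linear in $x$. Therefore
$$\mathbb E[\hat f\xi^\top]=G\,\mathbb E[x\xi^\top]. \tag{4}$$
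Taking $\xi=Gx-f$ shows that $\hat f-Gx$ is uncorrelated with $Gx-f$. In particular,
$$\rho(G,\Sigma)\le\Delta. \tag{5}$$

For a set $F$ of links, let $\Pi_F$ be the record of all symbols on them, including silences, and let $b(F)$ be the expected number of bits among these symbols. Put $\eta=1/(2d_{\max}+\max_i a_i)$. The record has at most $M=(n+1)^2T$ symbols. Compare its law with the product law that gives probability $\eta/(4M)$ to each of $0$ and $1$. This bounds its entropy, in nats, by
$$H(\Pi_F)\le b(F)\ln(4M/\eta)+\eta\le C\Lambda\, b(F)+\eta. \tag{6}$$

The next lemma is a form of the bound on Fisher information per bit in [8].

**Lemma 1.** *Let $\xi$ be a standard Gaussian vector independent of $W$, and let $\Pi$ be a discrete function of $(\xi,W)$. Then $\mathbb E\|\mathbb E[\xi\mid\Pi,W]\|^2\le2H(\Pi)$.*

*Proof.* Conditioning $\xi$ on an event of probability $p$ gives a law at relative entropy $\ln(1/p)$ from the standard Gaussian. Any law with mean $v$ is at relative entropy at least $\|v\|^2/2$. Averaging gives the bound $2H(\Pi\mid W)\le2H(\Pi)$. ∎

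**Lemma 2.** *Let $\mathcal P$ be a partition of the nodes, and let $F$ be the set of links between different cells. With $e_i$ the coordinate vectors,*
$$\sigma\sum_{S\in\mathcal P,\ o\notin S}\|G_S\|_*\le\sqrt{2\Delta H(\Pi_F)},\qquad \sigma\sum_i\sqrt{a_i}\,\|Ge_i\|\le\sqrt{\Delta\mathcal E}.$$

*Proof.* Let $W=(f,U)$, and let $z_S$ be $z$ with the coordinates outside $S$ set to zero. Given $W$, the event $\Pi_F=\pi$ says that every cell, when fed the incoming symbols of $\pi$, emits the outgoing symbols of $\pi$. This is an intersection of conditions on the separate blocks $z_S$. The blocks are therefore independent given $(W,\Pi_F)$.

Put $v_S=\mathbb E[z_S\mid W,\Pi_F]$. For distinct cells, conditional independence gives $\mathbb E[v_Sv_{S'}^\top]=\mathbb E[z_Sz_{S'}^\top]=0$. The output is determined by $W$, $\Pi_F$, and the noise in the cell of $o$. So for $o\notin S$, (4) gives
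$$\sigma G_S=\mathbb E[(\hat f-f)z_S^\top]=\mathbb E[(\hat f-f)v_S^\top].$$
Choose contractions $O_S$ with $\operatorname{tr}(O_S^\top G_S)=\|G_S\|_*$. Then, summing over the cells that do not contain $o$,
$$\sigma\sum_S\|G_S\|_*=\mathbb E\Big\langle\hat f-f,\sum_SO_Sv_S\Big\rangle\le\Big(\Delta\sum_S\mathbb E\|v_S\|^2\Big)^{1/2}.$$
Lemma 1 now gives the first inequality.

For the second, let $\chi_i$ indicate that sensor $i$ is activated. It does not depend on $z_i$, and neither does $\hat f$ when $\chi_i=0$. Hence $\sigma Ge_i=\mathbb E[(\hat f-f)\chi_iz_i]$. Order the activations in time, breaking ties by index. The event that $i$ and $j$ are both activated, with $i$ first, does not depend on $z_j$. It follows that the variables $\chi_iz_i$ are orthogonal, with second moments $\mathbb E\chi_i$. Let $u_i$ be a unit vector along $Ge_i$, and apply Cauchy–Schwarz to $\mathbb E\langle\hat f-f,\sum_i\sqrt{a_i}\chi_iz_iu_i\rangle$. Since $\sum_ia_i\mathbb E\chi_i\le\mathcal E$, the result follows. ∎

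**Averaging cost.** We apply Lemma 2 to the random hierarchy; the use of metric embeddings to combine cut bounds follows [14]. By (1), the links cut by $\mathcal P_\ell$ carry at most $C\Lambda\mathcal E/2^\ell$ bits on average. By (6) and $2^\ell\eta\le1$,
$$\frac{\sigma^2}{\Delta}\,\mathbb E\Big[2^\ell\Big(\sum_{S\in\mathcal P_\ell,\ o\notin S}\|G_S\|_*\Big)^2\Big]\le C\Lambda^2\mathcal E .$$
Combining the $O(\Lambda)$ levels with the activation bound gives, for every $\Sigma\in\mathcal K_\delta$,
$$\frac{\sigma^2}{\Delta}\,\mathbb E\|G(\Sigma)\|_{\mathcal H}^2\le C\Lambda^4\mathcal E. \tag{7}$$

**Choice of covariance.** We need a single $\Sigma$ whose regression matrix is accurate on the whole family and also has small delivery cost. We obtain it as a fixed point.

Divide the sensors into $J=O(\Lambda)$ groups. Within a group $A$, the number $\max(d_i,a_i)$ lies in one dyadic interval $[\tau,2\tau)$, and either $d_i\ge\tau$ throughout or $a_i\ge\tau$ throughout. Note that $\tau\eta\le1$. Define
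$$Q_A(G)=\kappa_A^2\,G_A^\top G_A,\qquad \kappa_A^2=\frac{\epsilon\delta\Delta}{2J(\|G_A\|_F^2+\eta)} .$$
Fix $K_0\in\mathcal K$. To each $\Sigma\in\mathcal K_\delta$ assign the set of matrices
$$\Big(1-\frac\epsilon2\Big)\Sigma'+\frac\epsilon2K_0+\sum_AQ_A(G(\Sigma)),\qquad \Sigma'\in\operatorname*{argmax}_{\mathcal K_\delta}\rho(G(\Sigma),\cdot). \tag{8}$$
These matrices lie in $\mathcal K_\delta$, because $\mathcal K$ is convex and $\sum_A\operatorname{tr}Q_A\le\epsilon\delta\Delta/2$. The set is nonempty, compact, and convex, because $\rho$ is affine in its second argument.

The map $\Sigma\mapsto G(\Sigma)$ is continuous. Indeed, $\mathbb E\|\hat f\|^2$ is bounded on $\mathcal K_\delta$, and the Gaussian density $p_\Sigma$ of $x$ satisfies $\int\|x\|^2|p_\Sigma-p_{\tilde\Sigma}|\to0$ as $\tilde\Sigma\to\Sigma$, so Cauchy–Schwarz applies. The correspondence (8) therefore has a closed graph. By Kakutani's theorem, some $\Sigma$ belongs to its own set.

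Fix this $\Sigma$, and let $G=G(\Sigma)$. By (5) and (8), $(1-\epsilon/2)\rho(G)\le\Delta$. Hence $\rho(G)\le(1+\epsilon)\Delta$.

**Delivery cost.** Fix a group $A$. Since $\Sigma\succeq Q_A(G)$, we may write $f=h+\kappa_AG_A^\top\xi$, where $h$ is Gaussian and $\xi$ is an independent standard Gaussian vector. The second summand is supported on $A$, and $\mathbb E\|\hat f-h\|^2\le4\Delta$.

Let $W=(h,z,U)$. Let $\Pi$ be any observation that, together with $W$, determines $\hat f$, and put $\mathcal I=\mathbb E\|\mathbb E[\xi\mid\Pi,W]\|^2$. Taking the trace in (4) gives
$$\kappa_A\|G_A\|_F^2=\mathbb E\langle\hat f-h,\xi\rangle\le2\sqrt{\Delta\mathcal I}.$$
Since $y^2/(y+\eta)\ge y-\eta$ for $y\ge0$, this yields
$$\|G_A\|_F^2\le\eta+8J\mathcal I/(\epsilon\delta). \tag{9}$$

Suppose first that $d_i\ge\tau$ on $A$. For $0<y<\tau$, let $F_y$ be the set of links leaving the ball of radius $y$ about $o$. A link $e$ belongs to $F_y$ for a set of $y$ of measure at most $c_e$. So $b(F_y)\le\mathcal E/\tau$ for some $y$. The ball misses $A$, so we may take $\Pi=\Pi_{F_y}$. Lemma 1 and (6) give $\mathcal I\le C\Lambda\mathcal E/\tau$.

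Suppose instead that $a_i\ge\tau$ on $A$. Let $\Pi$ list the readings taken in $A$, in order. Their expected number is at most $\mathcal E/\tau$. Given $W$, each is an affine function of $\xi$, chosen on the basis of the earlier ones. The conditional law of $\xi$ is thus Gaussian on an affine subspace, with unit variance along it and codimension at most the number of readings. Hence $\mathcal I=n-\mathbb E\operatorname{tr}\operatorname{Cov}(\xi\mid\Pi,W)\le\mathcal E/\tau$.

Multiplying (9) by $\tau$ and summing over the groups gives
$$\sum_i(d_i+a_i)\|Ge_i\|^2\le C\Lambda^3\mathcal E/(\epsilon\delta).$$
Finally, put $t_i=\sum_{S\ni i}w_S$, so that
$$\sum_Sw_S\|G_S\|_F^2=\sum_it_i\|Ge_i\|^2. \tag{10}$$
By (1), $\mathbb E\,t_i\le a_i+C\Lambda^2d_i$. The expected delivery cost is therefore at most $C\Lambda^5\mathcal E/(\epsilon\delta)$. Together with (7), this proves Theorem 1(a). ∎

## B Sketching

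The main step in the upper bound is to turn the norms in (2) into ranks at every level simultaneously.

**Lemma 3.** *For every hierarchy, every $G$, and all $\alpha,\beta>0$, there is a random matrix $\hat G$ with mean $G$ such that*
$$\mathbb E\|(\hat G-G)y\|^2\le\alpha\|y\|^2\ \text{ for all }y,\qquad \mathbb E\|\hat G-G\|_F^2\le\beta,$$
$$\mathbb E\operatorname{cost}(\hat G)\le\frac{C\Lambda}{\alpha}\sum_Sw_S\|G_S\|_F^2+\frac{C\Lambda^5}{\beta}\|G\|_{\mathcal H}^2 .$$

For a single block, the link between unbiased sampling and the nuclear norm appears in [15]. The proof below also borrows hierarchical truncation from [16], randomized telescoping from [17], and the idea of leverage sampling from [18].

*Proof.* Note that $\operatorname{cost}$ is subadditive. Divide the sensors into $O(\Lambda)$ classes, on each of which $t/2<t_i\le t$ for some $t$. We treat the columns of each class independently, giving each class the full $\alpha$ and an equal share of $\beta$. All matrices built for a class will be supported on its columns, so the first variance bound adds correctly over classes. Deleting columns does not increase $\|G\|_{\mathcal H}$. By (10), it therefore suffices to treat a nonzero $G$ supported on one class, and to obtain expected cost at most
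$$C\Lambda\, t\|G\|_F^2/\alpha+C\Lambda^3\|G\|_{\mathcal H}^2/\beta. \tag{11}$$

**Truncation.** For $u>0$, let $Q_S$ project onto the right singular vectors of $G_S$ whose singular values exceed $u\sqrt{w_S}$. Put $Q_\ell=\sum_{S\in\mathcal P_\ell}Q_S$ and $A=GQ_L\cdots Q_0$.

If $S$ is at level $\ell$, restriction to $S$ commutes with $Q_0,\dots,Q_\ell$. Hence $\operatorname{rank}A_S\le\operatorname{rank}Q_S$, and $\operatorname{cost}(A)\le\|G\|_{\mathcal H}/u$. In the identity
$$G-GQ_L\cdots Q_\ell=G(I-Q_\ell)+(G-GQ_L\cdots Q_{\ell+1})Q_\ell,$$
the two terms have orthogonal row spaces. By induction,
$$\|G-A\|_F^2\le\sum_\ell\|G(I-Q_\ell)\|_F^2\le u\|G\|_{\mathcal H}.$$
So for each $\nu>0$ there is an $A$ with $\|G-A\|_F^2\le\nu$ and $\operatorname{cost}(A)\le\|G\|_{\mathcal H}^2/\nu$.

**Telescoping.** Let $k=\lceil\log_2n\rceil+1$ and $\nu_j=2^{-j}\|G\|_F^2$. For $0<j<k$, let $A_j$ be the truncation for $\nu_j$. Put $A_0=0$, $A_k=G$, and $B_j=A_j-A_{j-1}$. Then $\|B_j\|_F^2\le4\nu_{j-1}$ and $\operatorname{cost}(B_j)\le3\|G\|_{\mathcal H}^2/\nu_{j-1}$. For $j=k$, the cost bound holds because $\operatorname{cost}(B_k)\le nt$ and, by (10),
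$$nt\,\nu_{k-1}\le t\|G\|_F^2\le2\|G\|_{\mathcal H}^2 .$$
Thus
$$G=\sum_{j=1}^kB_j,\qquad \|B_j\|_F^2\operatorname{cost}(B_j)\le12\|G\|_{\mathcal H}^2,\qquad \sum_j\|B_j\|_F^2\le8\|G\|_F^2. \tag{12}$$

**Peeling.** We claim that, for every $B$ supported on the class and all $q,\alpha>0$, there is a random $\hat B$ with mean $B$ such that
$$\mathbb E\|(\hat B-B)y\|^2\le\alpha\|y\|^2,\qquad \mathbb E\|\hat B-B\|_F^2\le\|B\|_F^2/q,$$
$$\mathbb E\operatorname{cost}(\hat B)\le C\Lambda q\operatorname{cost}(B)+2t\|B\|_F^2/\alpha. \tag{13}$$
If $q\ge1$, take $\hat B=B$. Assume $q<1$.

Refine the hierarchy to a binary tree whose vertices are sets of nodes. To do so, give the children $S'$ of each cluster $S$ prefix-free binary words of lengths $\lceil\log_2(|S|/|S'|)\rceil$, which is possible by Kraft's inequality. The depth is at most $L+\log_2(n+1)$.

Work upward from the leaves. At a leaf $v$, put $M_v=B_v$. At a vertex $v$ with children $v',v''$, put $M_v=R_{v'}+R_{v''}$. In both cases split the singular value decomposition as $M_v=F_v+R_v$, where $F_v$ takes the squared singular values that exceed $q\alpha$. The matrices $R_{v'}$ and $R_{v''}$ occupy disjoint columns, so $\|M_v\|_{\rm op}^2\le2q\alpha$ at internal vertices.

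Call the nonzero $F_v$, together with $R_{\rm root}$, the *pieces*. They sum to $B$, and their row spaces are mutually orthogonal. To see this, note that pieces at disjoint vertices have disjoint supports. Any piece formed after $F_v$ at a vertex containing $v$ has rows whose restrictions to $v$ lie in the row space of $R_v$, and that space is orthogonal to the rows of $F_v$.

Retain $F_v$ with probability $p_v=\min(1,\|F_v\|_{\rm op}^2/\alpha)\ge q$, and retain $R_{\rm root}$ with probability $q$, all independently. Let $\hat B$ be the sum of the retained pieces, each divided by its probability. A piece $F$ with probability $p$ satisfies $(1/p-1)\|F\|_{\rm op}^2\le\alpha$ and $1/p\le1/q$. Orthogonality of the row spaces gives both variance bounds. It also shows that the squared Frobenius norms of the pieces sum to $\|B\|_F^2$.

It remains to bound the cost. By induction, the column space of $M_S$ lies in that of $B_S$. If $S\subseteq v$, then $(F_v)_S$ is a matrix times $M_S$, so its rank is at most $\operatorname{rank}B_S$. The same holds for $R_{\rm root}$. Every other cluster that meets $v$ contains $v$. These clusters have total weight at most $t$ when $F_v\ne0$, since $v$ then contains a sensor of the class.

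At an internal vertex, $p_v\le2q$ and $\operatorname{rank}F_v\le\|F_v\|_F^2/(q\alpha)$. The expected cost of this piece is thus at most
$$2q\sum_{S\subseteq v}w_S\operatorname{rank}B_S+2t\|F_v\|_F^2/\alpha .$$
A leaf contributes at most $p_vt\le t\|F_v\|_F^2/\alpha$, and $R_{\rm root}$ contributes at most $q\operatorname{cost}(B)$. Each cluster lies within $O(\Lambda)$ vertices, so summing proves (13).

Finally, apply the claim independently to each nonzero $B_j$, with $\alpha/k$ in place of $\alpha$ and with $q=k\|B_j\|_F^2/\beta$. The variances add to the required bounds, and (12) and (13) give (11). ∎

## C Preview and Refinement

We prove Theorem 1(b). Fix $\Sigma\in\mathcal K_\delta$, and write $|Y|=(\mathbb E\|Y\|^2)^{1/2}$. Apply Lemma 3 with $\alpha=\epsilon/1400$ and $\beta=\alpha\Delta/\sigma^2$. Then
$$\mathbb E\operatorname{cost}(\hat G)\le C\Lambda^5\Phi(G)/\epsilon,\qquad \mathbb E\|\hat G\|_F^2\le3\Delta/\sigma^2 .$$

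**Computing one sketch.** Give each cluster a head, choosing $o$ whenever possible. Activate the sensors whose columns in $\hat G$ are nonzero. Let $V_S$ be the row space of $\hat G_S$. It lies in the direct sum of the spaces $V_{S'}$ of the children of $S$. So the head of $S$ obtains the projection of $x$ onto $V_S$ by projecting the sum of its children's vectors.

If $o\notin S$, the head sends the $\operatorname{rank}\hat G_S$ coordinates of this projection, in an orthonormal basis, to the head of its parent. Each bit costs at most $2w_S$. The fusion center adds the vectors that it receives and applies $\hat G$, obtaining $\hat Gx$.

To use finitely many bits, clip each coordinate to $[-X,X]$ and round it to a multiple of $\gamma$. Projection and clipping are contractions, and the exact coordinates at any level have total norm at most $\|x\|$. Each level therefore adds an error of norm at most $\gamma\sqrt n+\|x\|\mathbf 1\{\|x\|>X\}$. The fusion center obtains $\hat G(x+\theta)$, where
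$$\|\theta\|\le\zeta=L\big(\gamma\sqrt n+\|x\|^2/X\big).$$
Since $\mathbb E\|x\|^4\le3(s+n)^2\sigma^4$, we can make $|\zeta|\le\epsilon\sigma/100$ with $O(\Lambda)$ bits per coordinate. As $\zeta$ is independent of $\hat G$,
$$|\hat G\theta|\le\epsilon\sqrt\Delta/50. \tag{14}$$
Each sketch uses expected energy at most $C\Lambda^6\Phi(G)/\epsilon$. Also, if $\hat G$ is independent of $(f,z,u)$, Lemma 3 and the triangle inequality give
$$|(\hat G-G)(x-u)|\le\sqrt\alpha\,\big(|f-u|+\sqrt\Delta\big). \tag{15}$$

**Preview.** We use fresh sketches to correct successive residuals, as in [19]. Let $P$ project onto the right singular vectors of $I-G$ with singular values at most $1/2$. Then $\|(I-G)P\|_{\rm op}\le1/2$, and for all $y$,
$$\|(I-P)y\|\le2\|(I-G)y\|,\qquad \|(I-G)(I-P)y\|\le\|(I-G)y\| .$$
The fusion center sets $u_0=0$ and
$$u_{j+1}=u_j+P\hat G_j(x+\theta_j-u_j).$$
Every $u_j$ is in the range of $P$, so
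$$\begin{aligned}f-u_{j+1}={}&P(I-G)P(f-u_j)\\&+(I-P)f+P(I-G)(I-P)f-\sigma PGz\\&-P(\hat G_j-G)(x-u_j)-P\hat G_j\theta_j .\end{aligned}$$
Since $\rho(G)\le2\Delta$, the second line has norm $|\cdot|$ at most $4\sqrt{2\Delta}$. With (14) and (15), this gives
$$|f-u_{j+1}|\le\tfrac34|f-u_j|+6\sqrt\Delta .$$
The Bayes risk is at least $\operatorname{tr}\Sigma/(1+s)$ and at most $\rho(G)$, so $|f|^2\le2(1+s)\Delta$. After $O(\Lambda)$ steps we therefore have an estimate $u$ with $|f-u|\le25\sqrt\Delta$.

**Refinement.** Using one more sketch, output
$$\hat f=Gu+\hat G(x+\theta-u)=Gx+(\hat G-G)(x-u)+\hat G\theta .$$
The middle term has mean zero given $(f,z,u)$. By (15),
$$|\hat f-\hat G\theta-f|^2\le\rho(G)+26^2\alpha\Delta\le\rho(G)+\epsilon\Delta/2 .$$
By (14), $|\hat f-f|^2\le\rho(G)+\epsilon\Delta$. There are $O(\Lambda)$ sketches in all, so the expected energy is at most $C\Lambda^7\Phi(G)/\epsilon$. Sending the messages one at a time takes a number of slots polynomial in $n$ and $\Lambda$. ∎

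## D Absence of Modeling Error

We prove Theorem 2. Let $G_0=G(K)$ be the regression matrix of the given protocol. Symmetry will take the place of the fixed point in Appendix A.

**Discarding weak frequencies.** Let $\Pi$ be the record of the link at $o$. By (6), $H(\Pi)\le H_0:=C\Lambda\mathcal E/\sqrt n$. In a real eigenbasis of $K$, write the coordinates of $f$ as $\sqrt{\lambda_k}\,\xi_k$. Put
$$\mu_k=\mathbb E\big(\mathbb E[\xi_k\mid\Pi,z,U]^2\big).$$
Lemma 1 gives $\sum_k\mu_k\le2H_0$. The protocol's squared error in coordinate $k$ is at least $\lambda_k(1-\mu_k)$.

Let $P'$ project onto the eigenvectors with $\lambda_k>\lambda_*:=\epsilon\Delta/(2H_0)$. Summing $\mu_k+(1-\mu_k)$ over these gives
$$\operatorname{rank}P'\le2H_0+\Delta/\lambda_*\le4H_0/\epsilon .$$
On these coordinates, $G_0x$ is at least as accurate as $\hat f$, by (4). On the others, the estimate zero is worse than $\hat f$ by a total of at most $2H_0\lambda_*$. Hence $\rho(P'G_0)\le(1+\epsilon)\Delta$.

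**Averaging over shifts.** Average the conjugates of $P'G_0$ under all cyclic shifts. The result is a Fourier multiplier $g(\omega)$, supported on the frequencies retained by $P'$. Let $G$ be the real matrix with multiplier $\min(|g|,1)$. The first step does not increase $\rho$, by convexity and invariance. The second does not either, by comparison at each frequency. Moreover, $\|G\|_F^2\le4H_0/\epsilon$. Since $t_i$ is of order $\sqrt n$, the delivery cost of $G$ is at most $C\Lambda\mathcal E/\epsilon$.

Now partition the grid into squares of side $r$, shift the partition cyclically at random, and put $o$ in a cell of its own. A grid link is cut with probability at most $1/r$, and the link at $o$ costs at least $r$. So at most $\mathcal E/r$ bits cross the partition on average. The nuclear norm is convex and does not increase under left multiplication by a contraction. Lemma 2 and (6) therefore give, for the unshifted squares $S$ of side $r$,
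$$\sigma\sum_S\|G_S\|_*\le C\sqrt{\Lambda\Delta\mathcal E/r}.$$
Summing over the scales bounds the averaging cost by $C\Lambda^3\mathcal E$. This proves the first assertion of (a), and Theorem 1(b) gives the second.

**Box counting.** Take $\epsilon=1$, and let $\Omega$ be the set on which the multiplier of $G$ is at least $1/2$. Let $P^\Omega$ project onto these frequencies. Then $nD(\Omega)=\rho(P^\Omega)\le4\rho(G)\le8\Delta$. Also, $P^\Omega$ is the product of a matrix of norm at most $2$ with $G$, so $\Phi(P^\Omega)\le4\Phi(G)$. Part (b) and the converse both follow, the latter by Theorem 1(b), once we show that for every $\Omega$,
$$C^{-1}\Psi(\Omega)\le\Phi(P^\Omega)\le C\Lambda^6\Psi(\Omega). \tag{16}$$

By (10), the delivery cost of $P^\Omega$ is of order $|\Omega|\sqrt n$. For the averaging cost, fix a square $S$ of side $r$. Let $\phi_k$, $k\in\mathbb Z_r^2$, be its orthonormal local Fourier basis, and let $B_k$ be the box centered at $k\sqrt n/r$. The unitary Fourier transform of $\phi_k$ has modulus
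$$\frac r{\sqrt n}\prod_{j=1}^2\left|\frac{\sin\pi y_j}{r\sin(\pi y_j/r)}\right|,\qquad y_j=\frac{r\omega_j}{\sqrt n}-k_j .$$
Each factor is at least $2/\pi$ on $B_k$. On $B_{k'}$ it is at most $C/(1+|k_j-k_j'|)$, with distances taken cyclically. Put $Z_r=\sum_k\sqrt{|\Omega\cap B_k|}$.

The nonzero vectors $P^{\Omega\cap B_k}\phi_k$ are orthogonal, so pairing them with the $\phi_k$ gives the first inequality in
$$\sum_k\|P^{\Omega\cap B_k}\phi_k\|\le\|(P^\Omega)_S\|_*\le\sum_{k,k'}\|P^{\Omega\cap B_{k'}}\phi_k\| .$$
The second is the triangle inequality. The bounds on the transform now yield
$$\frac4{\pi^2}\frac r{\sqrt n}Z_r\le\|(P^\Omega)_S\|_*\le C\log^2(2r)\frac r{\sqrt n}Z_r .$$
There are $n/r^2$ such squares, each with weight of order $r$. This scale therefore contributes between $C^{-1}Z_r\sqrt{n/r}$ and $C\Lambda^2Z_r\sqrt{n/r}$ to $\|P^\Omega\|_{\mathcal H}$. Summing over the scales, squaring, and multiplying by $\sigma^2/(nD)$ proves (16). ∎

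## E Discussion

**Loads on individual links.** We prove the Corollary by the duality between cost and congestion used in oblivious routing [20]. Let $j$ range over the $M$ links and sensors. We may assume $b_j\le2T$. Given a probability vector $\mu$, assign to $j$ the cost
$$Z\,\frac{\mu_j+1/M}{b_j+n^{-2}},\qquad Z=M(2T+1).$$
These costs are at least one, and they increase $\Lambda$ by at most a constant factor. The given protocol has energy at most $2Z$. Theorem 1 provides a one-way protocol with MSE at most $(1+2\epsilon)D$ whose loads $b_j'$ satisfy
$$\sum_j\mu_j\frac{b_j'}{b_j+n^{-2}}\le\Gamma:=\frac{C\Lambda^{12}}{\epsilon^2\delta}.$$
The loads of a one-way protocol do not depend on the field. The vectors of normalized loads form a convex set, since the seed can choose among protocols. If this set missed $\{y:\ y_j<2\Gamma\text{ for all }j\}$, a separating hyperplane would give a $\mu$ contradicting the last display. ∎

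**Convexity is needed.** Use the grid of Section 5, with $\sigma=D=1$, $\delta\le1/2$, and $n$ large. Choose $p=\log_2n$ pointer sensors, and label $n/2$ other sensors by distinct words $c\in\{0,1\}^p$. Under the diagonal covariance $K_c$, pointer $k$ has variance $n^{10}c_k$, sensor $c$ has variance $2n$, and all other variances are zero.

A backcasting protocol reads the pointers, declares $c_k=1$ when the $k$th reading exceeds $n$ in absolute value, and then reads the sensor so named. It identifies $c$ with probability $1-O(n^{-3})$, even with modeling error. Reporting these readings with $O(\log n)$ bits each gives squared error $\delta n+O(\log n)\le\Delta$ and energy $O(\sqrt n\log^2n)$. A protocol whose activations do not depend on the readings must activate each labeled sensor with probability at least $1/2$. It therefore needs energy at least $n/4$.

**The formula needs modeling error.** Join two sensors to $o$ by links of costs $1$ and $\mu^2$, where $\mu$ is large, and let $a_i=0$. Let $f=(\mu\xi,\mu^2\xi)$ for a standard Gaussian $\xi$, with $\sigma=1$, $\Delta=2\mu^2$, and $\delta=0$. Sending $O(\log\mu)$ bits of the first reading attains the target. However, $\rho(G)\le2\Delta$ forces $G_{21}\ge\mu/4$ or $G_{22}\ge1/4$. In either case (10) gives $\Phi(G)\ge\mu^2/32$ for every hierarchy. The dependence on $\delta$ in Theorem 1(a) thus cannot be removed in general.
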